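# The Memory Cost of Feature Selection in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In *feature selection*, the mean reward of a $K$-action contextual bandit is linear in one of $M$ given $d$-dimensional feature maps. Moradipari et al. (2022) obtain regret $\widetilde O(\sqrt{KdT})$, logarithmic in $M$, by maintaining $M$ ridge regressions, which takes order $Md^2$ memory. We determine how far this memory can be reduced when contexts are i.i.d. from an unknown distribution. For an agent that keeps $B\le M\sqrt d$ bits between rounds, we prove a regret lower bound of $\widetilde\Omega(\sqrt{KTMd^{3/2}/B})$ at polynomially long horizons. It holds for all $B\ge d$ when $K=2$, and for $B\ge Kd^2$ when $K$ is up to nearly $d$. An efficient algorithm matches it up to logarithmic factors. The memory needed for the original guarantee is therefore $\widetilde\Theta(M\sqrt d)$, which is less than one parameter vector per model. If the context distribution is known, $\widetilde O(M+d)$ bits suffice, so our lower bound is polynomially larger than any that can be proved with a fixed context distribution.

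## 1. Introduction

In a contextual linear bandit, an agent repeatedly observes a context, chooses an action, and receives a noisy reward whose mean is linear in a feature map. Often there are many candidate maps, for example the last layers of $M$ trained networks, and the agent does not know which one is correct. Running one bandit algorithm per map under a master algorithm typically costs a factor $\sqrt M$ in regret.

Moradipari et al. (2022) attribute this factor to the lack of information sharing between models. Their algorithm, FS-SCB, passes every reward to all $M$ models and has regret $\widetilde O(\sqrt{KdT})$. Throughout, a tilde hides powers of $\log(MdT)$. The number of models then reappears as a storage cost, since each model keeps a $d\times d$ matrix. We ask how much of this cost is necessary.

Two answers are natural. Results on prediction with expert advice suggest one counter per model, or $M$ in total. The fact that each model has a parameter to learn suggests $Md$. For i.i.d. contexts, we show that the answer is $M\sqrt d$. With two actions, $B$ bits of memory, and a long horizon, the picture up to logarithmic factors is as follows.

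| | Regret | Memory for regret $\sqrt{dT}$ |
|---|---|---|
| FS-SCB | $\sqrt{dT}$ | uses $Md^2$ |
| Unknown context distribution (Theorems 3.1, 4.1) | $\sqrt{T(d+Md^{3/2}/B)}$, tight | $M\sqrt d$ necessary, $M\sqrt d+d$ sufficient |
| Known context distribution (Theorem 4.2) | at most $\sqrt{T(d+Md/B)}$ | $M+d$ sufficient |

The exponent $3/2$ has two sources. Detecting a signal of size $\epsilon$ in one model takes $\sqrt d/\epsilon^2$ samples. If the signal lies in unknown low-variance directions of the features, the agent must also devote about $d$ bits to a model while collecting these samples. It can thus examine only $B/d$ models at a time.

Our main technical contribution is to prove the second statement for arbitrary algorithms, including those that mix the data of all models in one memory state.

## 2. Problem Formulation

We first recall the feature selection setting and then define the memory constraint. Logarithms are natural, and $c,C$ denote positive universal constants.

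### 2.1 Feature Selection Setting

The agent is given maps $\phi^1,\dots,\phi^M:\mathcal X\times[K]\to\mathbb R^d$ with $\|\phi^i(x,a)\|\le1$, where $K\ge2$. In round $t\in[T]$ it observes a context $x_t$, drawn independently from a distribution $\mathcal D$, and plays $a_t\in[K]$. The reward $y_t$ is drawn from a law that depends only on $(x_t,a_t)$, with 1-sub-Gaussian noise and mean
$$f(x_t,a_t)=\langle\phi^{i_*}(x_t,a_t),\theta_*\rangle,\qquad\|\theta_*\|\le1 .$$
The agent knows neither $i_*$ nor $\theta_*$. Unless stated otherwise, it does not know $\mathcal D$. Its regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f(x_t,a)-f(x_t,a_t)\Big).$$
This is the setting of Moradipari et al. (2022) with unit bounds and i.i.d. contexts. A lower bound here also applies to their setting, which allows arbitrary contexts.

### 2.2 Memory-Bounded Agents

A *$B$-bit agent* has a state $W_t\in\{0,1\}^B$, with $W_0$ fixed. It draws $a_t$ as a randomized function of $(t,W_{t-1},x_t)$. It then draws $W_t$ as a randomized function of $(t,W_{t-1},x_t,a_t,y_t)$.

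Only information carried between rounds is charged. The feature maps are stored for free, and within a round the agent may evaluate all of them and compute without limit.

## 3. Lower Bound

We describe the hard instances, state the bound in Section 3.1, and compare it with earlier work in Section 3.2. Set
$$\omega=\frac{KMd}{B},\qquad n=\lfloor d/2\rfloor,\qquad Q=\lceil d\omega\rceil,\qquad H=nQ,\qquad r=\Big\lfloor\frac{n}{100\log H}\Big\rfloor .$$

**Features.** Let $\mathcal H=\{-1,0,\dots,H-2\}$ and $\mathcal B=\{0,1\}^n\times\mathcal H^r$. A context $X$ consists of one block $X^i_a=(g^i_a,h^i_a)\in\mathcal B$ for each model $i$ and action $a$. The features, padded with zeros to dimension $d$, are
$$\phi^i(X,a)=\frac1{\sqrt2}\Big(\frac{g^i_a}{\sqrt n},\ \frac{h^i_a}{H\sqrt r}\Big).$$

**Contexts.** Each model has a hidden matrix $A^i\in\{0,\dots,Q-1\}^{r\times n}$, and we write $A=(A^1,\dots,A^M)$. Under $\mathcal D_A$ the blocks are independent, $g^i_a$ is uniform, and
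$$h^i_a=A^ig^i_a+z^i_a .$$
Here $z^i_a$ is independent of $g^i_a$. It is $0$ with probability $1-1/K$, and otherwise uniform on $\{\pm e_1,\dots,\pm e_r\}$.

**Rewards.** An instance is a triple $(A,i,\sigma)$ with $\sigma\in\{\pm1\}^r$. Rewards take values in $\{\pm1\}$, and action $a$ has mean $\epsilon\langle\sigma,z^i_a\rangle$, where $\epsilon$ is chosen later. This mean is linear in $\phi^i$, with
$$\theta_*=\sqrt2\,\epsilon\big(-\sqrt n\,(A^i)^\top\sigma,\ H\sqrt r\,\sigma\big),\qquad\|\theta_*\|\le2\epsilon rH. \tag{1}$$
In the *null instance* with matrices $A$, all rewards are fair signs.

The reward thus depends on a small perturbation $z^i_a$, masked by the much larger vector $A^ig^i_a$. Removing the mask requires information about $A^i$.

### 3.1 Regret Analysis of the Hard Instances

**Theorem 3.1.** *Suppose that $d\le B\le M\sqrt d$, that $d\ge CK\log(d\omega)$, and that $T\ge d^7\omega^3$. Suppose also that $K=2$ or $B\ge Kd^2$. Then every $B$-bit agent has, on one of the above instances,*
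$$\mathcal R(T)\ \ge\ \frac{c}{\log^{1/4}(d\omega)}\sqrt{\frac{KTMd^{3/2}}{B}} .$$

In this range, a guarantee $\mathcal R(T)\le\lambda\sqrt{KdT}$ therefore requires
$$B\ge \frac{c^2M\sqrt d}{\lambda^2\sqrt{\log(d\omega)}}.$$
The condition on $T$ involves $M$ only through $M/B$. When $B$ is within a factor $\mathrm{poly}(d)$ of the threshold, a horizon polynomial in $d$ suffices, however large $M$ is.

***Proof Sketch.*** There are three steps. Complete proofs are in Appendix A.

**Step 1.** Suppose one party holds a row $b$ of a hidden matrix, and another holds $g$ and $\langle b,g\rangle+m$. A short conversation cannot distinguish $m=0$ from $m=\pm1$. We use the following analytic form of this statement.

**Lemma 3.2.** *Let $Q\ge16$, and let $b\in\{0,\dots,Q-1\}^n$ and $g\in\{0,1\}^n$ be independent and uniform. Consider finitely many pairs of real functions $\alpha_l(b)$ and $\beta_l(g,k)$, where $k\in\mathbb Z$ and $\beta_l(g,k)=0$ for $k\notin\mathcal H$. Assume that*
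$$\sum_l|\alpha_l(b)\beta_l(g,k)|\le1\ \text{ for all }b,g,k,\qquad\sum_l\|\alpha_l\|_\infty\|\beta_l\|_\infty\le\Lambda .$$
*Then $F(m)=\mathbb E\sum_l\alpha_l(b)\beta_l(g,\langle b,g\rangle+m)$ satisfies*
$$|F(\pm1)-F(0)|\le 8/Q+3\Lambda H(3/4)^{n/2}.$$

**Step 2.** We view one round as two messages. The old state is sent by a party who knows $A$, and the new state is returned by a party who knows the context. For an average model, the first party learns little about the perturbation at the chosen action.

**Lemma 3.3.** *Assume the conditions of Theorem 3.1. Let $A$ be uniform and $X\sim\mathcal D_A$. Let $U\in\{0,1\}^B$ be generated from $A$, and let $V$ be generated from $(U,X)$, each with independent randomness. Suppose $V$ takes at most $2^{2B}$ values and determines an action $a(V)$. Define*
$$\rho^i_j=\mathbb E\Big[\,\big|\mathbb E[z^i_{a(V)}(j)\mid A,U,V]\big|\ \Big|\ A,U\Big].$$
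*Then $\frac1M\sum_i\mathbb E\big[r\max_j\rho^i_j\big]\le C_0/\omega$, where $C_0=4000$.*

**Step 3.** We simulate the whole sequence of states from a small number of samples. Fix $A$ and $i$, write $\mathbb E_0$ for expectation under the null instance, and define
$$\Delta_{t,j}(w\mid w')=\mathbb E_0\big[\mathbb 1\{W_t=w\}\,y_t\,z^i_{a_t}(j)\mid A,W_{t-1}=w'\big],\qquad p^i_t(w')=r\max_j\sum_w|\Delta_{t,j}(w\mid w')| .$$
Here $z^i_{a_t}$ refers to the context of round $t$. Let $\mathcal S_\sigma$ be the distribution that gives $\pm e_j$ probability $(1\pm\epsilon\sigma_j)/(2r)$. We let $\sigma=0$ stand for the null instance.

**Lemma 3.4.** *For each $A$ and $i$ there is a randomized procedure, not depending on $\sigma$, that reads i.i.d. samples from $\mathcal S_\sigma$ and generates $(W_0,\dots,W_T)$ with exactly its law under $(A,i,\sigma)$. In round $t$ it reads one sample with probability $p^i_t(W_{t-1})$, and none otherwise.*

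By Lemma 3.3, the procedure reads $O(T/\omega)$ samples on average under the null. Distinguishing a random $\sigma$ from $0$ takes order $\sqrt r/\epsilon^2$ samples. For $\epsilon^2\asymp\omega\sqrt r/T$, the states therefore do not identify the true model, and the agent loses a constant fraction of $\epsilon$ in every round.

### 3.2 Related Work (Lower Bounds)

The closest earlier results are the hide-and-seek bound of Shamir (2014) and the bound of Steinhardt and Duchi (2015) for memory-limited sparse regression. Shamir shows that $B$ bits force regret $\Omega(\sqrt{NT/B})$ with $N$ experts. Later work on this problem includes Srinivas et al. (2022) and the nearly matching algorithm of Peng and Rubinstein (2023) for oblivious sequences. We borrow Shamir's comparison of many planted instances with one null instance.

With the $Md$ feature coordinates as candidates, the hide-and-seek rate is $\sqrt{MdT/B}$. For two actions, Theorem 3.1 exceeds this by $d^{1/4}$ in regret and by $\sqrt d$ in the memory threshold, up to logarithms. Theorem 4.2 below shows that no argument using a single context distribution can give such an improvement.

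Sharan et al. (2019) and Dagan et al. (2019) prove quadratic memory bounds for a single linear regression with little or no noise and a nearly linear number of samples. Our bound concerns constant noise and arbitrarily long streams. There a single model needs only $\widetilde O(d)$ bits, and the cost comes from selection. Flynn et al. (2025) prove lower bounds for sparse contextual bandits without memory limits.

The conditioning in Lemma 3.3 comes from direct-sum theorems in communication complexity (Barak et al., 2010). Its truncation step follows the route from discrepancy to information of Braverman and Weinstein (2012). The Fourier estimate in Lemma 3.2 is a variant of the classical inner-product bound (Chor and Goldreich, 1988). The final $\chi^2$ calculation is the one used for uniformity testing by Paninski (2008).

## 4. A Matching Algorithm

Our algorithm, *FS-Stream*, screens the models in groups of $m$ and fits only the most promising one. Let $\ell=\log(2MdT)$ and $J=\lceil C_1\ell\rceil$, where $C_1$ is a large constant.

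The basic unit is a *stage*. During a stage the policy is fixed, so the samples are i.i.d., and $\|\cdot\|_\mu$ denotes the $L^2$ norm under the law $\mu$ of $(x,a)$. A stage receives $\tau\le1$ and a predictor $\widehat f$ with values in $[-1,1]$ such that $\|f-\widehat f\|_\mu^2\le\tau$. It aims to halve this bound.

Put $\nu=\lceil C_1\sqrt d/\tau\rceil$, $\gamma=64/(\nu\tau)$, $\psi^i=(\phi^i,\widehat f)/\sqrt2$, and $y'=y-\widehat f(x,a)$. A *run* for model $i$ uses $\nu$ fresh samples to compute
$$w_0=0,\qquad w_t=w_{t-1}+\gamma\big(y'_t-\langle w_{t-1},\psi^i_t\rangle\big)\psi^i_t,\qquad\bar w=\frac1\nu\sum_{t=1}^\nu w_t . \tag{2}$$

> **Algorithm 1: One stage**
>
> 1. **Screen.** Process the models in groups of $m$, sharing samples within a group. For each model, perform a run and then average $y'\langle\bar w,\psi^i\rangle$ over $\nu$ further samples. Its score is the median of $J$ repetitions. Keep the model $\hat\imath$ with the largest score.
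> 2. **Fit.** Form $J$ independent candidates $f'=\mathrm{clip}_{[-1,1]}(\widehat f+\langle\tilde w,\psi^{\hat\imath}\rangle)$. Each $\tilde w$ is the average of $\lceil\sqrt d\rceil$ fresh runs.
> 3. **Validate.** On $J$ fresh blocks of $\nu$ samples, average $(y-f')^2-(y-\widehat f)^2$ for each candidate. Return the candidate whose median block average is smallest.

> **Algorithm 2: FS-Stream**
>
> Set $\widehat f_0=0$. In epoch $k=1,2,\dots$, let $\varepsilon_k=\sqrt{K2^{-k}}$.
>
> 1. Given $x$, let $a'$ maximize $\widehat f_{k-1}(x,\cdot)$. Play each $a\ne a'$ with probability
> $$p_k(a\mid x)=\frac1{K+(K/\varepsilon_k)\big(\widehat f_{k-1}(x,a')-\widehat f_{k-1}(x,a)\big)},$$
> and play $a'$ otherwise.
> 2. On the resulting samples, start from the zero predictor and perform stages with $\tau=1,\frac12,\dots,2^{1-k}$. Call the result $\widehat f_k$.

### 4.1 Regret Analysis of FS-Stream

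**Theorem 4.1.** *Let $B\ge Cd\ell^3$ and $m=\min\{M,\lfloor B/(Cd\ell^3)\rfloor\}$. Then FS-Stream can be implemented with $B$ bits, and*
$$\mathcal R(T)=O\Big(\sqrt{KT\big(d\ell+Md^{3/2}\ell^4/B\big)}\Big).$$

**Theorem 4.2.** *If $\mathcal D$ is known and $B\ge Cd\ell^3$, then some $B$-bit agent has*
$$\mathcal R(T)=O\Big(\sqrt{KT\big(d\ell+Md\ell^3/B\big)}\Big).$$

FS-Stream takes $\widetilde O((m+K)d)$ arithmetic operations per round. It attains regret $\widetilde O(\sqrt{KdT})$ with $m=\lceil M/\sqrt d\rceil$, so each reward needs to be shared with only about a $1/\sqrt d$ fraction of the models. Theorem 4.2 makes no claim about running time.

***Proof Sketch.*** There are two steps. Complete proofs, including finite precision, are in Appendix B.

**Step 1.** A run is too short to fit a model. It is long enough to estimate how much the average of many runs would help, and this remains true for misspecified models.

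**Lemma 4.3.** *If $\|f-\widehat f\|_\mu^2\le\tau$, then with probability at least $1-T^{-2}$ a stage returns $f'$ with $\|f-f'\|_\mu^2\le\tau/2$. It uses at most $D/\tau$ samples, where $D=O\big(\ell(d+\sqrt d\,M/m)\big)$.*

**Step 2.** The action distribution converts prediction error into regret.

**Lemma 4.4.** *With any stage procedure that has the guarantee of Lemma 4.3 for some $D\ge1$, Algorithm 2 has regret $O(\sqrt{KDT})$.*

When $\mathcal D$ is known, the features can be whitened at no memory cost. A model can then be screened with $\widetilde O(1)$ bits and $\widetilde O(d/\tau)$ samples, which gives Theorem 4.2.

### 4.2 Related Work (Algorithms)

FS-SCB maintains $M$ ridge regressions, and ALExp (Kassraie et al., 2023) solves a group Lasso over all $Md$ coefficients. Neither is designed for limited memory.

Kong and Valiant (2018) showed that the quality of a linear model can be estimated from order $\sqrt d$ samples in the isotropic case. Foster et al. (2019) used this phenomenon for bandit model selection. Our screening step obtains the same dependence on $d$ in $\widetilde O(d)$ memory, with no condition on the covariance. It does so by using the constant-step averaged gradient method of Bach and Moulines (2013).

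The action distribution is due to Abe and Long (1999) and Foster and Rakhlin (2020). Lemma 4.4 is the reduction of Simchi-Levi and Xu (2022), which we prove for completeness. Theorem 4.2 uses the sketch of Alon et al. (1999).

## 5. Conclusions

For i.i.d. contexts, the memory of FS-SCB can be reduced from order $Md^2$ to $\widetilde O(M\sqrt d+d)$ at only a logarithmic cost in regret. In the range of Theorem 3.1, any further reduction increases the minimax regret in proportion to $B^{-1/2}$, up to logarithms. A factor $\sqrt d$ in the required memory comes from not knowing the context distribution.

We have not determined the tradeoff for adversarial contexts, where only our lower bound applies. The exact dependence on $K$ also remains open when $K$ exceeds $d$ or when $B<Kd^2$.

## Appendix A. Proofs of Section 3

Let $\Gamma=e^{n/100}$. Since $H\le(d\omega)^2$, the assumption $d\ge CK\log(d\omega)$ with $C$ large gives
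$$K\le r\le d/200,\qquad r\ge \frac{cd}{\log(d\omega)},\qquad Q\ge16,\qquad KQ\le H^K\le H^r\le\Gamma . \tag{3}$$
We also have $\log\Gamma-1\ge d/600$ and $(3/4)^{n/2}\le\Gamma^{-14}$.

### A.1 Proof of Lemma 3.2

Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. The function $F$ has finite support in $\mathbb Z$, and $|F|\le1$. Its Fourier transform is
$$\widehat F(\xi)=\sum_mF(m)\,\mathrm e(-\xi m)=\sum_l\sum_{k\in\mathcal H}\mathrm e(-\xi k)\,\mathbb E\big[\alpha_l(b)\beta_l(g,k)\,\mathrm e(\xi\langle b,g\rangle)\big].$$

Suppose $1/Q\le|\xi|\le1/2$. Then $|\mathbb E\,\mathrm e(\xi b_1)|\le1/(Q|\sin\pi\xi|)\le1/2$. Apply Cauchy–Schwarz in $b$ and expand the square using an independent copy $g'$ of $g$. This gives
$$\big|\mathbb E[\alpha_l(b)\beta_l(g,k)\mathrm e(\xi\langle b,g\rangle)]\big|^2\le\|\alpha_l\|_\infty^2\|\beta_l\|_\infty^2\,\mathbb E\,2^{-\|g-g'\|_1}=\|\alpha_l\|_\infty^2\|\beta_l\|_\infty^2(3/4)^n .$$
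Hence $|\widehat F(\xi)|\le\lambda:=\Lambda H(3/4)^{n/2}$ at these frequencies.

For real $x$, let $F_0(x)=\int_{-1/Q}^{1/Q}\widehat F(\xi)\mathrm e(\xi x)\,d\xi$. By Fourier inversion, $|F-F_0|\le\lambda$ on $\mathbb Z$. Every real number is within $1/2$ of an integer, so Lemma C.2 gives
$$\|F_0'\|_\infty\le\frac{2\pi}Q\Big(1+\lambda+\tfrac12\|F_0'\|_\infty\Big).$$
For $Q\ge16$ this implies $\|F_0'\|_\infty\le8(1+\lambda)/Q$. Therefore
$$|F(\pm1)-F(0)|\le8(1+\lambda)/Q+2\lambda\le8/Q+3\lambda.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.3

Write $X^i=(X^i_a)_{a\in[K]}$, and let $X^i_{-a}$ omit action $a$. Let $O^i=(A^{<i},X^{>i})$. For each value of $O^i$, define
$$\alpha_u(A^i)=\mathbb P(U=u\mid O^i,A^i).$$
For every $x\in\mathcal B^K$, let $\beta_{u,v}(x)$ be the probability that the rule generating $V$ outputs $v$ on input $(u,X^{<i},x,X^{>i})$, averaged over $X^{<i}$ given $A^{<i}$.

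Given $(O^i,A^i,X^i)$, the pair $(A^{>i},U)$ is independent of $X^{<i}$, and its law does not depend on $X^i$. Thus, for any function $\zeta$,
$$\mathbb E\big[\zeta(A)\mathbb 1\{U=u,V=v\}\mid O^i,A^i,X^i\big]=\mathbb E\big[\zeta(A)\mathbb 1\{U=u\}\mid O^i,A^i\big]\,\beta_{u,v}(X^i). \tag{4}$$

For each action $a$ we define reference distributions that depend only on $(O^i,X^i_{-a})$:
$$\bar\alpha_u=\mathbb P(U=u\mid O^i,X^i_{-a}),\qquad\bar\beta_{u,v}=\frac1{|\mathcal B|}\sum_{x_a\in\mathcal B}\beta_{u,v}(x_a,X^i_{-a}).$$
They satisfy $\sum_u\bar\alpha_u=1$ and $\sum_v\bar\beta_{u,v}=1$. The following events express that a message carries order $d$ bits about model $i$:
$$\mathcal E^i_a=\{\alpha_U(A^i)>\Gamma^3\bar\alpha_U\},\qquad\mathcal F^i_a=\{\beta_{U,V}(X^i)>\Gamma^3\bar\beta_{U,V}\}.$$

**Claim 1.** *Both $\sum_i\mathbb P(\bigcup_a\mathcal E^i_a)$ and $\sum_i\mathbb P(\bigcup_a\mathcal F^i_a)$ are at most $\bar N:=1201KM/\omega$.*

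*Proof.* Given $A^{<i}$, the blocks $X^{<i}$ are independent of $(A,U,X^{\ge i})$. Given $(U,O^i,A^i)$, the matrices $A^{>i}$ are independent of $(X^{\le i},V)$. The chain rule therefore gives
$$\sum_iI(U;A^i\mid O^i,X^i)=\sum_iI(U;A^i\mid A^{<i},X)\le B,$$
$$\sum_iI(V;X^i\mid U,O^i,A^i)=\sum_iI(V;X^i\mid U,A,X^{>i})\le2B .$$
Below, $p(\cdot\mid\cdot)$ denotes a conditional probability evaluated at the realized values.

Consider $\mathcal E^i_a$. Since $g^i_a$ is independent of $(U,O^i,X^i_{-a})$,
$$p(U\mid O^i,X^i)\le\frac{\bar\alpha_U}{p(h^i_a\mid O^i,X^i_{-a},g^i_a)}.$$
The vector $h^i_a$ takes at most $H^r\le\Gamma$ values, so the denominator is below $\Gamma^{-2}$ with probability at most $1/\Gamma$. Outside this event, $\mathcal E^i_a$ implies
$$p(U\mid O^i,X^i,A^i)>\Gamma\,p(U\mid O^i,X^i). \tag{5}$$

Now consider $\mathcal F^i_a$. Given $A^i$, each value of $X^i_a$ has probability at most $2^{-n}=H^r/|\mathcal B|$. Hence $p(V\mid U,O^i,A^i,X^i_{-a})\le\Gamma\bar\beta_{U,V}$. By Lemma C.1(b), $p(V\mid U,O^i,A^i)\le\Gamma^2\bar\beta_{U,V}$ except with probability $1/\Gamma$. Outside this exceptional event, $\mathcal F^i_a$ implies
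$$p(V\mid U,O^i,A^i,X^i)>\Gamma\,p(V\mid U,O^i,A^i). \tag{6}$$

The events (5) and (6) do not depend on $a$. By Lemma C.1(a) and (3), each sum in the claim is at most
$$\frac{2B}{\log\Gamma-1}+\frac{MK}\Gamma\le\frac{1200B}d+\frac MQ\le\bar N.\qquad\square$$

**Claim 2.** *Fix $i$ and $a$, and let $|\zeta|\le1$. Let $\Xi$ be either of the variables*
$$\zeta(A,U,V)\,\mathbb 1\{a(V)=a\}\,\mathbb 1_{(\mathcal E^i_a\cup\mathcal F^i_a)^c}\qquad\text{or}\qquad\zeta(A,U)\,\mathbb 1\{a(V)=a\}\,\mathbb 1_{\mathcal F^i_a\setminus\mathcal E^i_a}.$$
*Then for every $j$, $\ \big|\mathbb E[\Xi\mid z^i_a=\pm e_j]-\mathbb E[\Xi\mid z^i_a=0]\big|\le\delta:=9/Q$.*

*Proof.* Condition on $O^i$, on all rows of $A^i$ except row $j$, and on $(g^i_{a'},z^i_{a'})$ for all $a'\ne a$. These variables are independent of $z^i_a$. Row $j$, which we call $b$, and $g=g^i_a$ remain independent and uniform.

Now $X^i_{-a}$ is a function of $b$. It is determined by the $K-1$ inner products $\langle b,g^i_{a'}\rangle$, so it takes at most $H^{K-1}$ values. Let $x(g,k)$ be the block $(g,h)$ with $h(j)=k$ and $h(j')=(A^ig)(j')$ for $j'\ne j$. This block does not depend on $b$. If $z^i_a=me_j$, then $X^i_a=x(g,\langle b,g\rangle+m)$.

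For the first form of $\Xi$, use indices $l=(x_-,u,v)$, where $x_-$ is a possible value of $X^i_{-a}$. Evaluate the reference distributions at $x_-$, write $x=(x(g,k),x_-)$, and for $k\in\mathcal H$ set
$$\alpha_l(b)=\mathbb 1\{X^i_{-a}=x_-\}\,\mathbb 1\{\alpha_u(A^i)\le\Gamma^3\bar\alpha_u\}\ \mathbb E\big[\zeta(A,u,v)\mathbb 1\{U=u\}\mid O^i,A^i\big],$$
$$\beta_l(g,k)=\mathbb 1\{a(v)=a\}\,\mathbb 1\{\beta_{u,v}(x)\le\Gamma^3\bar\beta_{u,v}\}\ \beta_{u,v}(x).$$
By (4), for $m\in\{-1,0,1\}$ the quantity $F(m)$ of Lemma 3.2 is the conditional mean of $\Xi$ given $z^i_a=me_j$.

For each $b$ only one $x_-$ contributes, so $\sum_l|\alpha_l\beta_l|\le\sum_u\alpha_u\sum_v\beta_{u,v}=1$. Moreover,
$$\sum_l\|\alpha_l\|_\infty\|\beta_l\|_\infty\le\sum_{x_-}\sum_{u,v}\Gamma^6\bar\alpha_u\bar\beta_{u,v}\le H^{K-1}\Gamma^6 .$$

For the second form, use indices $l=(x_-,u)$, the same $\alpha_l$ with $\zeta(A,u)$, and
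$$\beta_l(g,k)=\sum_{v:\,a(v)=a}\mathbb 1\{\beta_{u,v}(x)>\Gamma^3\bar\beta_{u,v}\}\,\beta_{u,v}(x)\le1 .$$
The same identity for $F$ and the same two bounds hold.

In both cases Lemma 3.2 bounds the difference by $8/Q+3H^K\Gamma^{6}\Gamma^{-14}\le9/Q$. Averaging over the conditioning proves the claim. $\square$

Let $q=1/(Kr)$, the probability that $z^i_a(j)\ne0$. At the chosen action $a=a(V)$, split according to whether $\mathcal E^i_a$ occurs, only $\mathcal F^i_a$ occurs, or neither occurs. The triangle inequality gives $\rho^i_j\le\rho^{i,1}_j+\rho^{i,2}_j+\rho^{i,3}_j$, with the three terms defined below.

*First term.* Let $\rho^{i,1}_j=\mathbb E[\mathbb 1_{\mathcal E^i_{a(V)}}|z^i_{a(V)}(j)|\mid A,U]$, and let $j_i=j_i(A,U)$ maximize it. Put
$$N_a=\sum_i\mathbb 1_{\mathcal E^i_a},\qquad Z_a=\sum_i\mathbb 1_{\mathcal E^i_a}|z^i_a(j_i)| .$$
Then $\sum_i\mathbb E\max_j\rho^{i,1}_j=\mathbb EZ_{a(V)}$.

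The event $\mathcal E^i_a$ and all summands with index above $i$ are determined by $(A,U,X^{>i},X^i_{-a})$. Given these variables, $|z^i_a(j_i)|$ is Bernoulli$(q)$. Revealing the summands in decreasing order of $i$ gives
$$\mathbb EZ_a=q\,\mathbb EN_a,\qquad\mathbb E\exp(Z_a-2qN_a)\le1 .$$
By Jensen's inequality, $\mathbb E\max_a(Z_a-2qN_a)\le\log K$. Claim 1 then yields $\mathbb EZ_{a(V)}\le2q\bar N+\log K$.

If $B\ge Kd^2$, then $r\log K\le d\le M/\omega$. If $K=2$, we use instead $\mathbb EZ_{a(V)}\le\mathbb E(Z_1+Z_2)\le2q\bar N$. In either case,
$$r\sum_i\mathbb E\max_j\rho^{i,1}_j\le2\bar N/K+M/\omega .$$

*Second term.* Fix $i$ and let $G_a=\{a(V)=a\}\cap(\mathcal F^i_a\setminus\mathcal E^i_a)$. These events are disjoint, so
$$\rho^{i,2}_j:=\sum_a\mathbb E\big[\mathbb 1_{G_a}|z^i_a(j)|\mid A,U\big]\le q\,\mathbb P\Big(\bigcup_a\mathcal F^i_a\ \Big|\ A,U\Big)+|Y_j|,$$
where $Y_j=\sum_a\mathbb E[\mathbb 1_{G_a}(|z^i_a(j)|-q)\mid A,U]$.

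The variable $\Xi_a=\mathrm{sign}(Y_j)\mathbb 1_{G_a}$ has the second form in Claim 2. Its conditional means given $z^i_a$ therefore lie within $2\delta$ of each other, and
$$\mathbb E|Y_j|=\sum_aq\big(\mathbb E[\Xi_a\mid z^i_a(j)\ne0]-\mathbb E\,\Xi_a\big)\le2\delta/r .$$
Using $\max_j|Y_j|\le\sum_j|Y_j|$ and Claim 1, we obtain
$$r\sum_i\mathbb E\max_j\rho^{i,2}_j\le\bar N/K+2Mr\delta .$$

*Third term.* Define $\rho^{i,3}_j$ like $\rho^i_j$, with the indicator of $(\mathcal E^i_{a(V)}\cup\mathcal F^i_{a(V)})^c$ inserted in the inner expectation. Let $\zeta(A,U,V)$ be the sign of that inner expectation, and let $\Xi_a$ be the corresponding variable of the first form in Claim 2. Then
$$\mathbb E\rho^{i,3}_j=\sum_a\frac q2\big(\mathbb E[\Xi_a\mid z^i_a=e_j]-\mathbb E[\Xi_a\mid z^i_a=-e_j]\big)\le\delta/r .$$
Hence $r\sum_i\mathbb E\max_j\rho^{i,3}_j\le Mr\delta$.

Add the three bounds and divide by $M$. Since $3r\delta\le1/\omega$, the total is at most $3\bar N/(KM)+2/\omega\le4000/\omega$. $\blacksquare$

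### A.3 Proof of Lemma 3.4

On each instance the states form a Markov chain. Fix $t$ and $w'$, drop them from the notation, and let $P_\sigma(w)$ be the transition probability. The likelihood ratio of the reward relative to the null is $1+\epsilon y_t\langle\sigma,z^i_{a_t}\rangle$, so
$$P_\sigma(w)=P_0(w)+\epsilon\sum_j\sigma_j\Delta_j(w). \tag{7}$$
We use three facts.

- $\sum_w\Delta_j(w)=0$, because under the null $y_t$ is a fair sign independent of the context and action.
- $\sum_j|\Delta_j(w)|\le P_0(w)$, because $\|z^i_a\|_1\le1$.
- $\|\Delta_j\|_1\le\sum_a\mathbb P(z^i_a(j)\ne0)=1/r$, so $p:=p^i_t(w')\le1$.

With probability $p$, the procedure reads a sample $se_j$, where $s=\pm1$. It then moves to $w$ with probability $2r(s\Delta_j(w))_+/p$. By the first fact, these probabilities sum to $r\|\Delta_j\|_1/p\le1$. The total probability of reaching $w$ in this way is
$$\sum_{j,s}(1+\epsilon s\sigma_j)(s\Delta_j(w))_+=\sum_j|\Delta_j(w)|+\epsilon\sum_j\sigma_j\Delta_j(w).$$

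The probability that no move has been made is $1-\sum_j\|\Delta_j\|_1$, whatever $\sigma$ is. In that case the procedure draws $w$ in proportion to $P_0(w)-\sum_j|\Delta_j(w)|$, which is nonnegative and has exactly this total mass. The two contributions add up to (7). $\blacksquare$

### A.4 Proof of Theorem 3.1

Set $N=\lceil20C_0T/\omega\rceil$ and $\epsilon^2=\sqrt r/(10N)$. Then $\epsilon^2\le\sqrt d\,\omega/T$ and $2rH\le d^3\omega$. By (1) and $T\ge d^7\omega^3$, we have $\|\theta_*\|\le1$, so the instances are admissible. Draw $A$, $i$, and $\sigma$ independently and uniformly.

*Few samples are read.* Under the null, apply Lemma 3.3 with $U=W_{t-1}$ and $V=(a_t,y_t,W_t)$. This is allowed because $x_t$ is independent of $W_{t-1}$ given $A$, the reward is independent randomness, and $2K2^B\le2^{2B}$.

Since $V$ determines $y_t$ and $W_t$, we have $\|\Delta_{t,j}(\cdot\mid U)\|_1\le\rho^i_j$. The procedure of Lemma 3.4 thus reads at most $C_0T/\omega$ samples in expectation under the null, averaged over $A$ and $i$. It reads more than $N$ with probability at most $0.05$.

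*These samples reveal little.* The $\chi^2$ divergence of the mixture $\mathbb E_\sigma\mathcal S_\sigma^{\otimes N}$ from $\mathcal S_0^{\otimes N}$ satisfies
$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\frac{\epsilon^2\langle\sigma,\sigma'\rangle}r\Big)^N\le\exp\Big(\frac{N^2\epsilon^4}{2r}\Big)=e^{1/200}.$$
Their total variation distance is therefore at most $0.04$. Couple the first $N$ samples optimally, and use the same $A$, $i$, and internal randomness in both simulations. The laws of $(A,i,W_0,\dots,W_T)$ under the null and under the random instance are then within $0.09$ in total variation.

*The agent earns little.* Let $\bar z^i_t(A,w)=\mathbb E[z^i_{a_t}\mid A,W_{t-1}=w]$. This function is determined by $\mathcal D_A$ and the action rule, so it is the same on all instances with matrices $A$. Also $\|\bar z^i_t\|_1\le1$.

Fix $(A,w)$ and let $s^i$ be the sign vector of $\bar z^i_t(A,w)$. The variables $\langle s^i,z^i_a\rangle$ are independent, centered, and bounded by $1$. The sub-Gaussian maximal inequality gives
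$$\frac1M\sum_i\|\bar z^i_t(A,w)\|_1\le\frac1M\,\mathbb E\max_a\sum_i\langle s^i,z^i_a\rangle\le\sqrt{\frac{2\log K}M}\le0.1 .$$
The last step holds because $M\ge\sqrt d$, $K\le d$, and $d$ is large.

Under the null, $i$ is independent of $(A,W_{t-1})$, so $\|\bar z^i_t(A,W_{t-1})\|_1$ has mean at most $0.1$. On the random instance its mean is therefore at most $0.19$. The agent's expected reward in round $t$ is
$$\epsilon\,\mathbb E\langle\sigma,\bar z^i_t(A,W_{t-1})\rangle\le0.19\,\epsilon .$$

*The best action earns more.* Each $\langle\sigma,z^i_a\rangle$ equals $+1$ and $-1$ with probability $1/(2K)$ each, independently over $a$. Hence
$$\mathbb E\max_a\langle\sigma,z^i_a\rangle=1-\Big(1-\frac1{2K}\Big)^K-(2K)^{-K}\ge1-e^{-1/2}-\frac1{16}>0.33 .$$

The regret averaged over instances is thus at least $0.14\,\epsilon T\ge c\sqrt{T\omega\sqrt r}$. Substituting $\omega=KMd/B$ and the lower bound on $r$ from (3) completes the proof. $\blacksquare$

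## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 4.3

The sample count follows from the description of the stage. For the error bound, we allow each score, each candidate (in $\|\cdot\|_\mu$), and each validation average to be perturbed by $\tau/1000$. This will cover rounding.

Let $f^\circ=f-\widehat f$. Then $\mathbb E[y'\mid x,a]=f^\circ(x,a)$ and $\mathbb E[y'^2\mid x,a]\le5$. Take $C_1$ large enough that $\gamma\le1/140$.

*Mean of a run.* Fix any model $i$, write $\psi=\psi^i$, and note that $\|\psi\|\le1$. Let $\Sigma=\mathbb E\psi\psi^\top$ and $b=\mathbb E[f^\circ\psi]$. We work in the range of $\Sigma$, using an eigenbasis with eigenvalues $\lambda_k\in(0,1]$.

The functions $\psi_k/\sqrt{\lambda_k}$ are orthonormal in $L^2(\mu)$. The coefficients of $f^\circ$ along them are $c_k=b_k/\sqrt{\lambda_k}$, so $\sum_kc_k^2\le\tau$. From (2),
$$\mathbb Ew_{t,k}=\big(1-(1-\gamma\lambda_k)^t\big)\,c_k/\sqrt{\lambda_k}.$$
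Since $(1-(1-x)^t)^2\le tx$ on $[0,1]$, we get $\|\mathbb Ew_t\|^2\le\gamma\nu\tau=64$.

The mean predictor $\bar f^i=\langle\mathbb E\bar w,\psi\rangle$ has coefficients $q_kc_k$, where
$$0\le 1-q_k=\frac1\nu\sum_{t=1}^\nu(1-\gamma\lambda_k)^t\le\min\Big\{1,\frac1{\nu\gamma\lambda_k}\Big\}.$$
Define $s_i=\langle\mathbb E\bar w,b\rangle=\sum_kq_kc_k^2$. Since $q_k^2\le q_k$, every model satisfies
$$\|\bar f^i\|_\mu^2\le s_i\le\tau,\qquad\|f^\circ-\bar f^i\|_\mu^2\le\|f^\circ\|_\mu^2-s_i . \tag{8}$$

For the true model, $f^\circ=\langle w_*,\psi\rangle$ with $w_*=\sqrt2(\theta_*,-1)$. Then $c_k^2=\lambda_kw_{*,k}^2$, and
$$\|f^\circ\|_\mu^2-s_{i_*}=\sum_k(1-q_k)c_k^2\le\frac{\|w_*\|^2}{\nu\gamma}\le\frac\tau{16}. \tag{9}$$

*Variance of a run.* We have
$$w_t-\mathbb Ew_t=(I-\gamma\Sigma)(w_{t-1}-\mathbb Ew_{t-1})+\gamma\xi_t,$$
where $\xi_t=(y'_t-\langle w_{t-1},\psi_t\rangle)\psi_t-(b-\Sigma w_{t-1})$ is a martingale difference.

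We show by induction that $\mathrm{Cov}(w_t)\preceq I$. If this holds at time $t-1$, then $\mathbb Ew_{t-1}w_{t-1}^\top\preceq65I$. As $w_{t-1}$ is independent of sample $t$,
$$\mathbb E\xi_t\xi_t^\top\preceq2(5+65)\Sigma=140\,\Sigma .$$
It follows that $\mathrm{Cov}(w_t)\preceq(I-\gamma\Sigma)^2+140\gamma^2\Sigma\preceq I$.

Unrolling the recursion gives $\bar w-\mathbb E\bar w=\frac1\nu\sum_tG_t\xi_t$, where $G_t=\gamma\sum_{l=0}^{\nu-t}(I-\gamma\Sigma)^l$. Each $G_t$ commutes with $\Sigma$ and satisfies $0\preceq G_t\preceq\Sigma^{-1}$. Therefore
$$\mathrm{Cov}(\bar w)\preceq\frac{140}\nu\,\Sigma^{-1}. \tag{10}$$

*Screening.* One repetition has mean $s_i$. By the law of total variance, (8), and (10), its variance is at most
$$\frac{140\,\tau}\nu+\frac5\nu\Big(\tau+\frac{140(d+1)}\nu\Big)=O(\tau^2/C_1).$$
For large $C_1$, Chebyshev's inequality puts it within $\tau/64$ of $s_i$ with probability at least $3/4$. By Hoeffding's inequality, all $M$ medians are within $\tau/32$ of their targets, perturbations included, except with probability $Me^{-J/8}$.

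On this event $s_{\hat\imath}\ge s_{i_*}-\tau/16$. By (8) and (9), $\|f^\circ-\bar f^{\hat\imath}\|_\mu^2\le\tau/8$.

*Fitting.* By (10),
$$\mathbb E\big\|\langle\tilde w,\psi^{\hat\imath}\rangle-\bar f^{\hat\imath}\big\|_\mu^2\le\frac{140(d+1)}{\nu\sqrt d}\le\frac\tau{128}.$$
With probability at least $1/2$, this distance is at most $\sqrt\tau/8$. Clipping cannot increase the distance to $f$, and $8^{-1/2}+1/8+1/1000<1/2$. Except with probability $2^{-J}$, some candidate thus has squared error at most $\tau/4$.

*Validation.* For a candidate $f'$, let $E=\|f-f'\|_\mu^2$. The variable
$$(y-f')^2-(y-\widehat f)^2=(\widehat f-f')(2y-f'-\widehat f)$$
has mean $E-\|f^\circ\|_\mu^2$ and second moment at most $20\|\widehat f-f'\|_\mu^2\le40(\tau+E)$. A block average therefore has variance at most $40(\tau+E)^2/C_1$.

Except with probability $Je^{-J/8}$, each candidate's median is within $(\tau+E)/16$ of its mean. The selected candidate then satisfies
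$$E-\frac{\tau+E}{16}\le\frac\tau4+\frac{5\tau}{64},$$
which implies $E<\tau/2$. The three failure probabilities sum to at most $T^{-2}$ when $C_1$ is large. $\blacksquare$

### B.2 Proof of Lemma 4.4

There are at most $T$ stages, so failures contribute $O(1)$ to the regret. It suffices to bound the regret of each epoch on the event that all earlier stages succeed. On this event, each completed epoch $k$ gives $\|\widehat f_k-f\|^2_{\mu_k}\le2^{-k}$, where $\mu_k$ is the law of $(x,a)$ under $p_k$.

For a randomized policy $\pi$, let $R(\pi)$ be its expected one-round regret under $f$, and $R_k(\pi)$ the same quantity under $\widehat f_k$. Let $\mathrm{err}_k(\pi)$ be the expectation of $|\widehat f_k-f|$ under $\pi$. Cauchy–Schwarz and the form of $p_k$ give
$$\mathrm{err}_k(\pi)^2\le2^{-k}\,\mathbb E_x\sum_a\frac{\pi(a\mid x)}{p_k(a\mid x)}\le\varepsilon_k^2+\varepsilon_kR_{k-1}(\pi).$$
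Hence $\mathrm{err}_k(\pi)\le R_{k-1}(\pi)/8+3\varepsilon_k$.

We prove by induction that, for every $\pi$,
$$R(\pi)\le2R_k(\pi)+16\varepsilon_k,\qquad R_k(\pi)\le2R(\pi)+16\varepsilon_k .$$
For $k=0$ this holds because $R_0=0$, $R\le2$, and $\varepsilon_0=\sqrt K$.

The hypothesis at $k-1$ gives $\mathrm{err}_k(\pi)\le R(\pi)/4+6\varepsilon_k$. Comparing $\pi$ with the optimal policy for $f$ yields
$$R(\pi)\le R_k(\pi)+R(\pi)/4+12\varepsilon_k.$$
Comparing it with the greedy policy $\hat\pi$ for $\widehat f_k$ yields
$$R_k(\pi)\le\tfrac54R(\pi)-\tfrac34R(\hat\pi)+12\varepsilon_k .$$
These imply the two inequalities at $k$.

The definition of $p_k$ gives $R_{k-1}(p_k)\le\varepsilon_k$, so $R(p_k)\le2\varepsilon_k+16\varepsilon_{k-1}\le25\varepsilon_k$. A round $t$ in epoch $k$ has $t\le D2^{k+1}$, so $\varepsilon_k\le\sqrt{2KD/t}$. Summing over $t$ proves the lemma. $\blacksquare$

### B.3 Proof of Theorem 4.1

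With the stated $m$, Lemma 4.3 has $D=O(d\ell+Md^{3/2}\ell^4/B)$, and Lemma 4.4 gives the regret bound. It remains to count bits.

The schedule is a fixed function of $t$. A predictor is stored as a list of $O(\log T)$ model indices and coefficient vectors, one per stage, and only two predictors are needed at a time. Screening stores $O(d+\ell)$ numbers for each of $m$ models, together with the best score and index so far. Fitting and validation store $O(\ell d+\ell^2)$ numbers. The total is $O(md\ell^2)$ numbers.

Round each stored number to a multiple of $(2dT)^{-20}$. With probability at least $1-2/T$, all rewards satisfy $|y_t|\le T$. The complementary event contributes $O(1)$ regret, whatever the agent does on it.

Since $\|I-\gamma\psi\psi^\top\|\le1$, iterates have norm $O(T^2)$, and rounding errors accumulate only additively in (2). Each number thus needs $O(\ell)$ bits. Any completed stage has $\tau\ge1/T$, so the resulting perturbations are below the allowance $\tau/1000$ of Appendix B.1. Predictors are defined by their rounded coefficients, so no further error passes between stages. The memory is $O(md\ell^3)\le B$ when $C$ is large. $\blacksquare$

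### B.4 Proof of Theorem 4.2

We modify the stage. The agent now retains the outputs of all $O(\log^2T)$ completed stages. Together with $\mathcal D$, these determine the current policy, the current predictor, and each matrix $\Sigma_i=\mathbb E\psi^i\psi^{i\top}$. In any round the agent can therefore recompute
$$\widetilde\psi^i=(\Sigma_i^{+})^{1/2}\psi^i$$
without storing a matrix, where $+$ denotes the pseudoinverse.

Let $c_i=\mathbb E[y'\widetilde\psi^i]$, $s_i=\|c_i\|^2$, and $\bar f^i=\langle c_i,\widetilde\psi^i\rangle$. Then $\bar f^i$ is the orthogonal projection of $f^\circ$ onto the span of the coordinates of $\psi^i$, so (8) and (9) hold. Use blocks of length $\nu=\lceil C_1d/\tau\rceil$.

To screen a group, draw one uniform $\sigma\in\{\pm1\}^{d+1}$ shared by its models. For model $i$, let $Z$ and $Z'$ be the averages of $y'\langle\sigma,\widetilde\psi^i\rangle$ over two fresh blocks. Given $\sigma$, they are independent, with mean $\langle\sigma,c_i\rangle$ and variance at most $5(d+1)/\nu\le\tau$. Thus
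$$\mathbb E[ZZ']=s_i,\qquad\mathbb E(ZZ')^2\le\mathbb E\big(\langle\sigma,c_i\rangle^2+\tau\big)^2\le6\tau^2 .$$
The average of a constant number of independent copies is within $\tau/64$ of $s_i$ with probability at least $3/4$. Take the median of $J$ such averages as the score.

To fit, let $\tilde w$ be the average of $y'\widetilde\psi^{\hat\imath}$ over one block, and use $\widetilde\psi^{\hat\imath}$ in the candidate. Then
$$\mathbb E\big\|\langle\tilde w,\widetilde\psi^{\hat\imath}\rangle-\bar f^{\hat\imath}\big\|_\mu^2\le5(d+1)/\nu\le\tau/128 .$$
The rest of Appendix B.1 applies unchanged, now with $D=O(\ell d\lceil M/m\rceil)$.

By Markov's inequality, with probability at least $1-1/T$, in every round all the current stage's vectors $\widetilde\psi^i$ have norm at most $T\sqrt{M(d+1)}$. The stored statistics are then polynomially bounded averages and their products. Rounding $\tilde w$ by a vector $v$ changes a candidate by at most $\|v\|$ in $L^2(\mu)$. So $O(\ell)$ bits per number suffice again.

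Screening takes $O(\ell^2)$ bits per model, and everything else takes $O(d\ell^3)$ bits. Choose $m=\min\{M,\lfloor B/(C\ell^2)\rfloor\}$. Then $D=O(d\ell+Md\ell^3/B)$, and Lemma 4.4 completes the proof. $\blacksquare$

## Appendix C. Auxiliary Tools

**Lemma C.1.** *For finitely valued random variables $Y,Z,Z'$ and $\Gamma>e$:*

*(a)* $\ \mathbb P\big(p(Y\mid Z,Z')>\Gamma\,p(Y\mid Z)\big)\le I(Y;Z'\mid Z)/(\log\Gamma-1)$;

*(b)* $\ \mathbb P\big(p(Y\mid Z)>\Gamma\,p(Y\mid Z,Z')\big)\le1/\Gamma$.

*Proof.* Let $L=\log\big(p(Y\mid Z,Z')/p(Y\mid Z)\big)$. Then $\mathbb Ee^{-L}\le1$, and Markov's inequality gives (b). The variable $L-1+e^{-L}$ is nonnegative and has mean at most $I(Y;Z'\mid Z)$. It exceeds $\log\Gamma-1$ whenever $L>\log\Gamma$, so Markov's inequality gives (a). $\blacksquare$

**Lemma C.2** (Bernstein's inequality; Boas, 1954, Chapter 11). *If $G(x)=\int_{-\Omega}^{\Omega}\varphi(\xi)e^{2\pi\mathrm i\xi x}\,d\xi$ with $\varphi$ integrable, then $\sup_{x\in\mathbb R}|G'(x)|\le2\pi\Omega\,\sup_{x\in\mathbb R}|G(x)|$.*
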